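# On the Local Minima of Wide Low-Rank Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The trained states of deep low-rank networks with frozen column frames and no skip connections are analysed. Suppose that the activation is a smooth rectifier and that the frames are either paired, with rank to width ratio $\gamma\le 1/2$, or uniformly random with $\gamma$ small enough. We show that every approximate second-order stationary point is as accurate, up to $\varepsilon$, as every linear probe of bounded size on the input and on the *trained* hidden layers. The hidden weights may lie within any prescribed Frobenius distance of their Gaussian initialisation, provided that the readout penalty is small enough and the rank large enough. These thresholds are exponential in the depth, but independent of the number of samples and of the input dimension. For uniformly random frames with $\gamma>1/2$, dense networks included, the conclusion is false.

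## 1. Introduction

Edge-of-chaos theory describes how a random network transmits signals (Poole et al., 2016; Schoenholz et al., 2017). Nait Saada & Tanner (2023) extended it to low-rank layers. They found that rescaling the variances restores the first order dynamics, whereas the spread of the Jacobian's spectrum grows as the rank falls. This raises the question of whether low rank harms training, which an analysis at initialisation cannot settle.

A basic demand on a trained network is that its upper layers do no harm: the output should be as accurate as a linear readout from any earlier layer. Skip connections were introduced for a closely related reason (He et al., 2016). We show that low-rank networks can meet this demand without them.

Consider $L$ hidden layers of width $N$ and rank $r=\gamma N$. From $\Phi_0=x\in\mathbb R^d$, the network computes

$$z_l=A_l\Phi_{l-1}+\beta_l,\qquad h_l=\sqrt N\,C_lz_l,\qquad \Phi_l=\frac{\phi(h_l)}{\sqrt N},\qquad f(x)=a\cdot\Phi_L. \tag{1}$$

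The frames $C_l\in\mathbb R^{N\times r}$ have orthonormal columns and are frozen. The biases $\beta_l\in\mathbb R^r$ are arbitrary. The coefficients $A_l$ and the readout $a$ are trained.

For $l\ge2$, the initial value $A_l^0\in\mathbb R^{r\times N}$ has independent $\mathcal N(0,\sigma^2/r)$ entries, independent across layers and of the frames. Thus $W_l=C_lA_l$ is the low-rank Gaussian layer of Nait Saada & Tanner, and $\sigma^2=\gamma\sigma_\alpha^2>0$ is their rescaled variance. A change in $A_l$ of Frobenius norm one can change the features by order one at every width. This is the feature-learning scaling of Yang & Hu (2021).

A *linear probe* (Alain & Bengio, 2016) is a function $u=\sum_{k=0}^Lv_k\cdot\Phi_k$ of the current features. Write $\mathcal R$ for the risk. Under the hypotheses of Section 3, every second-order stationary point of the training objective satisfies

$$\mathcal R(f)\le\mathcal R(u)+\varepsilon\quad\text{for every linear probe }u\text{ of bounded size}. \tag{2}$$

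The quantity behind (2) is the *mean gate* of a layer,

$$w_l(z)=\frac2r\operatorname{tr}\big(C_l^TD_l(z)C_l\big),\qquad D_l(z)=\operatorname{diag}\phi'\big(\sqrt N\,C_lz\big). \tag{3}$$

A scalar signal injected into a layer along a random direction can be recovered linearly at the last layer, multiplied by the mean gates in between. Training cannot remove this channel, because an update of bounded Frobenius norm affects few of the $r$ directions. In a dense network, training can still close the gates. With suitable low-rank frames, $w_l(z)$ stays close to $1$ for every $z$, and the channel acts as a skip connection.

### 1.1 Main contributions

Section 2 proves a mean-field formula for the Jacobian which holds simultaneously for all inputs and all weights in a Frobenius ball. It also bounds the mean gates of low-rank frames.

Section 3 contains the main results. At any $\gamma$, stationary points compete with a class of *gated* probes (Theorem 3.1). For smooth rectifiers with paired frames, or with random frames and small $\gamma$, this gives (2) (Theorem 3.2). The rank required does not depend on the sample size, so both theorems cover the population risk. With an analytic activation and loss and a confining penalty, gradient descent on finite data attains (2) from almost every point near the initialisation (Corollary 3.3).

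Section 4 shows that (2) fails for random frames with $\gamma>1/2$. In this respect low rank is an advantage. Section 5 lists the limitations, and the proofs are in Appendix A.

The closest earlier results concern residual networks. Shamir (2018) proved that, with a skip connection to the output, local minima are no worse than linear predictors. Kawaguchi & Bengio (2019) enlarged the comparison class. Yun et al. (2019) treated several residual blocks, under geometric conditions on the critical point. All of these use the identity path.

For plain networks, Nguyen & Hein (2017) need a layer about as wide as the sample, together with non-degeneracy conditions. In feature-learning scalings, Pham & Nguyen (2021) and Chen et al. (2025) obtain global optimality at infinite width, assuming that training converges or stops. Wang (2026) treats stationary points outside an exceptional null set, which gradient descent may still approach. Where they apply, these results give exact optimality. We know of no earlier guarantee such as (2) for plain nonlinear networks of arbitrary depth at a finite width independent of the sample.

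Several ingredients are borrowed. The comparison of an off-diagonal Hessian block with two diagonal blocks is Shamir's. Testing the Hessian on random directions follows Allen-Zhu et al. (2019) and Bai & Lee (2020). That a frozen random subspace keeps preactivations Gaussian during training underlies the $\pi$-limit of Yang et al. (2022).

## 2. Signal propagation after training

Throughout, $\phi$ is $C^2$ with $\phi'$ and $\phi''$ bounded. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set

$$\rho_r=\sqrt{\log(er)/r}\le1 .$$

Constants $K$ depend only on $\phi,\sigma,L,\gamma$, and constants $K_\phi$ only on $\phi$. Both may change from line to line. In Sections 2 and 3, $K$ is at most exponential in $L$.

### 2.1 A trace formula for the trained Jacobian

With $D_l=D_l(z_l(x))$, the Jacobian from layer $m$ to the last features is

$$J_m(x)=\frac{\partial\Phi_L}{\partial z_m}=D_LC_LA_L\cdots D_{m+1}C_{m+1}A_{m+1}\,D_mC_m\in\mathbb R^{N\times r}.$$

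Let $E_1,\dots,E_L$ be diagonal matrices with entries in $[-1,1]$, which we call *gate weights*. They define the weighted gates

$$g_l(x)=\frac2r\operatorname{tr}\big(C_l^TE_lD_lC_l\big) \tag{4}$$

and the decoder

$$T_m=2\,(2/\sigma^2)^{L-m}\,E_LC_LA_L^0\cdots E_{m+1}C_{m+1}A^0_{m+1}\,E_mC_m .$$

The decoder depends neither on the input nor on the trained weights. Taking $E_l=I$ gives $g_l=w_l(z_l)$.

**Theorem 2.1.** *For any frames there is an event $\mathcal E$, of probability at least $1-Le^{-r/2}$, on which the following hold. First, $\|A_l^0\|\le3\sigma/\sqrt\gamma$ for $2\le l\le L$. Second, whenever $R\ge1$ and $\|A_l-A_l^0\|_F\le R$ for $2\le l\le L$,*

$$\Big|\frac1r\operatorname{tr}\big(T_m^TJ_m(x)\big)-\prod_{l=m}^Lg_l(x)\Big|\le KR^{L-1}\rho_r \tag{5}$$

*for all $m$, all gate weights, all first-layer weights, all biases and all inputs.*

Factorisations of this type are familiar at initialisation, where the $D_l$ are treated as free from the weights (Pennington et al., 2018). In (5) the $D_l$ may depend on the weights in any way. The proof is in Appendix A.2.

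### 2.2 Mean gates of low-rank frames

Define the *imbalance* of the frames, and its accumulated value, by

$$\delta=\max_l\sup_{z\in\mathbb R^r}|w_l(z)-1|,\qquad \delta_L=(1+\delta)^L-1 .$$

We call $\phi$ a *smooth rectifier* if, in addition to the standing assumptions, $\phi''$ is integrable and $\phi(t)-\phi(-t)=t$. Examples are softplus, GELU, SiLU, and ReLU convolved with an even smooth bump of unit mass.

A frame is *paired* if $C=2^{-1/2}\binom{C'}{-C'}$, where $C'\in\mathbb R^{(N/2)\times r}$ has orthonormal columns. This requires $\gamma\le1/2$. Pairing of neurons appears in Shang et al. (2016) and Balduzzi et al. (2017). The latter also pair the outgoing weights, which makes the initial network linear. Here the outgoing weights are independent.

**Proposition 2.2.** *Let $\phi$ be a smooth rectifier.*

1. *Paired frames have $\delta=0$.*
2. *Uniformly random frames have $\delta\le K_\phi\sqrt{\gamma\log(e/\gamma)}$ with probability at least $1-3Le^{-r/2}$.*

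The second case is the ensemble of Nait Saada & Tanner. The proof is in Appendix A.3.

## 3. Stationary points of the training objective

Let $(x,y)$ have any distribution, empirical or not, in which $x$ is bounded. The bound on $x$ enters no estimate. Write $\|\cdot\|_q$ for the $L^q$ norm under this distribution.

The loss $\ell(\cdot,y)$ is non-negative and $C^2$, with $0\le\ell''\le1$ and $\mathbb E\,\ell(0,y)\le1$. This covers the logistic loss, and the square loss $\frac12(f-y)^2$ when $\mathbb Ey^2\le2$. The risk and the objective are

$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \mathcal L(a,A)=\mathcal R(f)+\frac\lambda2|a|^2+\Omega(A),$$

where $\Omega$ is any $C^2$ penalty on the hidden weights, possibly zero.

A point is *$\eta$-stationary* if

$$|\nabla_a\mathcal L|\le\eta\qquad\text{and}\qquad\nabla^2\mathcal L\succeq-\eta I .$$

Every local minimum is $0$-stationary. A point is *within radius $R\ge1$* if

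$$\|A_1x\|_2\le R,\qquad \|A_l-A_l^0\|_F\le R\quad(2\le l\le L),\qquad|\beta_l|\le R\quad(1\le l\le L).$$

### 3.1 Gated probes at any rank to width ratio

For $0\le k\le L$, a vector $v$ and any gate weights, consider

$$u(x)=\big(v\cdot\Phi_k(x)\big)\prod_{l=k+1}^Lg_l(x),\qquad S(u)=|v|+\|v\cdot\Phi_k\|_4 . \tag{6}$$

A *gated probe* is a finite sum of such terms, each with its own $k$, $v$ and gate weights. Its *size* $S$ is the sum of their sizes.

A term in (6) can multiply a direction that the network currently ignores by features that it already computes. Similar products of gates define the neural path kernel of Lakshminarayanan & Singh (2020).

**Theorem 3.1.** *On the event $\mathcal E$, the following holds simultaneously for every input dimension, data distribution, loss and penalty as above. Consider a point within radius $R$ at which $\nabla^2\Omega\preceq\Lambda I$, where $\Lambda\ge1$. Suppose that one of the following holds.*

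- *(i) We have $1/r\le\lambda\le1$ and the point is $\lambda$-stationary. Set $\kappa=\lambda^{1/4}$.*
- *(ii) We have $\lambda=0$ and $|a|\le R$, and the point is $0$-stationary. Set $\kappa=\rho_r$.*

*Then every gated probe $u$ of the network at that point satisfies*

$$\mathcal R(f)\le\mathcal R(u)+K\sqrt\Lambda\,R^{2L}\big(1+S(u)\big)\kappa .$$

This applies to dense networks as well. It is informative only where the gates are open, which is what low rank guarantees.

### 3.2 Linear probes at low rank

The size of a linear probe $u=\sum_kv_k\cdot\Phi_k$ is $S(u)=\sum_k(|v_k|+\|v_k\cdot\Phi_k\|_4)$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, every linear probe $u$ satisfies*

$$\mathcal R(f)\le\mathcal R(u)+2\delta_LS(u)+K\sqrt\Lambda\,R^{2L}\big(1+S(u)\big)\kappa. \tag{7}$$

Both theorems are proved in Appendices A.4 and A.5.

For smooth rectifiers, the middle term of (7) vanishes with paired frames. With random frames it tends to zero with $\gamma$, uniformly in $R$. To obtain (2), one therefore chooses $\gamma$ first, then $\lambda$, and finally any rank $r\ge1/\lambda$.

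Only the Hessian in $(a,A)$ is used. The theorems therefore also apply when the biases are trained, or when $x$ is the output of another network trained jointly with (1).

### 3.3 Gradient descent

To keep the hidden weights in a ball, fix any first-layer initialisation $A_1^0$ and take

$$\Omega(A)=\big(\|A-A^0\|_F/R_0\big)^{2p},\qquad R_0\ge1,\quad p\in\{1,2,\dots\}. \tag{8}$$

For $p=1$ this is weight decay towards the initialisation. For large $p$ it is a wall at radius $R_0$, with almost no effect well inside it.

**Corollary 3.3.** *Let $\phi$ be an analytic smooth rectifier, and fix $\varepsilon\in(0,1]$ and $B\ge1$. Use paired frames, or uniformly random frames with $\gamma\le\gamma_0(\phi,L,\varepsilon/B)$. Take the penalty (8) and suppose that*

$$\frac1r\le\lambda\le\Big(\frac{\varepsilon}{KpBR_0^{2L}}\Big)^4 . \tag{9}$$

*With probability at least $1-4Le^{-r/2}$, the following holds. Let $\ell(\cdot,y)$ be analytic and let the biases be fixed, with $|\beta_l|\le R_0$. Let the data distribution be finitely supported, with $\mathbb E\,xx^T\preceq I$ and $\|A_1^0x\|_2\le R_0$.*

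*For every sufficiently small step size, gradient descent converges from Lebesgue-almost every point of $\{\mathcal L<2\}$, an open set containing $(0,A^0)$. The limit satisfies $\mathcal R(f)\le\mathcal R(u)+\varepsilon$ for each of its linear probes with $S(u)\le B$.*

The layers may use different learning rates in any fixed ratio. The proof is in Appendix A.6. Since Theorem 3.2 allows a tolerance $\lambda$, it also applies to approximate second-order stationary points, such as those sought by Jin et al. (2017).

Two consequences show the scope of these results.

- **Near-optimality for the population risk.** Take the square loss and raw inputs in a compact set, and let $x$ list their monomials up to a high enough degree. Some probe $v\cdot x$ then has risk within $\varepsilon$ of the Bayes risk. Choose the parameters so that (2) holds at its size. Every local minimum covered by Theorem 3.2 is then within $2\varepsilon$ of the Bayes risk, at finite width and rank.
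- **The hidden layers must adapt.** Let $x$ be uniform on $\{\pm1\}^d$, with $y=x_i$ and the square loss. Corollary 3.3 with $B=2$ gives risk at most $\varepsilon$ for every $i$, with $N$ independent of $d$. With fixed hidden weights, $f$ lies in a fixed space of dimension at most $N$. By Bessel's inequality, its best risk averaged over $i$ is then at least $\frac12(1-N/d)$.

## 4. Failure above half rank

In this section the biases and $\Omega$ vanish and the loss is the square loss. The data are the two standard basis vectors of $\mathbb R^2$, equally weighted, with labels $1$ and $-1$. The probe $x_1-x_2$ has risk zero and size less than $3$.

**Proposition 4.1.** *Fix $\gamma\in(1/2,1]$ and use uniformly random frames. With probability tending to one as $N\to\infty$, the following hold.*

1. *Suppose that $|\phi'(t)|\le K_\phi e^{t/2}$ for $t\le0$, as for softplus, GELU and SiLU. For every $\lambda\in(0,1]$ there is a $\lambda$-stationary point within radius $K\log(e/\lambda)$ with risk $1/2$.*
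2. *Suppose that $\phi$ vanishes on $(-\infty,-1]$. There is a point within radius $K$, with $a=0$ and risk $1/2$, which is a local minimum for every $\lambda\ge0$.*

The proof is in Appendix A.7. In both cases the last term of (7) can be made arbitrarily small, while the gap to the probe stays $1/2$. Hence (2) fails, however wide the network is.

The same data show that two other hypotheses are needed, whatever the frames. The point with $a=0$ and $A_1=0$ is critical and has risk $1/2$, so first-order stationarity is not enough. If $L\ge2$ and also $A_2=0$, this point is $0$-stationary. Its distance from the initialisation is about $\sigma\sqrt{r/\gamma}$, so at fixed $\gamma$ the rank must grow with $R$.

## 5. Summary and further work

A frozen low-rank frame preserves one mean-field statistic, the mean gate, for every value of the trainable weights. Together with the rank of the initial Jacobian, this gives a plain network a channel from each layer to the output. Under the hypotheses of Section 3, its stationary points then compete with all linear probes of bounded size.

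Several restrictions remain.

- The constants are exponential in the depth, and no convergence rate is proved.
- The output is scalar, and the non-smooth ReLU is excluded.
- The readout penalty must be small compared with a negative power of the hidden radius. A single weight decay coefficient shared by all layers is therefore not covered by Corollary 3.3.
- For uniformly random frames with fixed $\gamma\le1/2$, we do not know whether the middle term of (7) can be removed.

## A. Supplementary Material

### A.1 Preliminary facts and lemma

Let $g$ be a standard Gaussian vector and $G$ a standard Gaussian $N\times r$ matrix. We use four standard facts.

- **(F1)** A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** Each of the bounds $s_{\max}(G)\le\sqrt N+\sqrt r+t$ and $s_{\min}(G)\ge\sqrt N-\sqrt r-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).
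- **(F3)** For any square matrix $Q$ and an absolute constant $c>0$ (Rudelson & Vershynin, 2013),
$$\mathbb P\big(|g^TQg-\operatorname{tr}Q|>t\big)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
- **(F4)** For a closed subset $Y$ of the unit sphere of $\mathbb R^N$ (Gordon, 1988),
$$\mathbb E\min_{y\in Y}|G^Ty|\ge\sqrt{r-1}-\mathbb E\max_{y\in Y}g\cdot y .$$

**Lemma A.1.** *Let $\phi''$ be integrable, let $C$ be a frame with gate matrix $D(z)$ as in (3), and let $\eta\in(0,1]$. There is a set $\mathcal Z\subset\mathbb R^r$ of at most $(K_\phi/(\eta\gamma))^r$ points such that every $z\in\mathbb R^r$ has some $z'\in\mathcal Z$ with $\|D(z)-D(z')\|\le\eta$.*

*Proof.* Choose points $t_1,\dots,t_n$, with $1\le n\le K_\phi/\eta$, which cut $\mathbb R$ into intervals on which $\phi'$ varies by at most $\eta$. For each $z$, record which of the $nN$ affine functions $\sqrt N(Cz)_j-t_i$ are non-negative.

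Any $r+1$ of these functions have linearly dependent linear parts, so they cannot realise all patterns. By Sauer's lemma, at most $(enN/r)^r$ patterns occur. Take one point for each. $\square$

### A.2 Proof of the trace formula

**Operator norms.** By (F2) with $t=\sqrt r$, each bound $\|A_l^0\|\le3\sigma/\sqrt\gamma$ fails with probability at most $e^{-r/2}$.

**Fixed gates.** Fix deterministic diagonal matrices with $\|D_l\|\le\|\phi'\|_\infty$ and $\|E_l\|\le1$, and define $g_l$ by (4). Set $J^0_{m,m}=D_mC_m$ and $T_{m,m}=2E_mC_m$. For $l>m$, set

$$J^0_{l,m}=D_lC_lA_l^0J^0_{l-1,m},\qquad T_{l,m}=\frac2{\sigma^2}E_lC_lA_l^0T_{l-1,m}.$$

Let $\tau_{l,m}=r^{-1}\operatorname{tr}(T_{l,m}^TJ^0_{l,m})$, so that $\tau_{m,m}=g_m$. Write $A_l^0=\sigma G_l/\sqrt r$, with $G_l$ a standard Gaussian $r\times N$ matrix. Then

$$\tau_{l,m}=\frac2{r^2}\operatorname{tr}(G_l^TMG_lZ),\qquad M=C_l^TE_lD_lC_l,\qquad Z=J^0_{l-1,m}T_{l-1,m}^T .$$

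Condition on the earlier layers. This is a quadratic form in the entries of $G_l$, with matrix $Q=2r^{-2}Z^T\otimes M$. Its mean is

$$\operatorname{tr}Q=2r^{-2}\operatorname{tr}M\operatorname{tr}Z=g_l\,\tau_{l-1,m}.$$

Both $M$ and $Z$ have rank at most $r$. When the earlier layers obey the operator norm bounds, both also have norm at most $K$. Hence $\|Q\|_F\le K/r$ and $\|Q\|\le K/r^2$. Since $\rho_r\le1$, (F3) gives, for any $K_1\ge1$,

$$|\tau_{l,m}-g_l\tau_{l-1,m}|\le K_1\rho_r, \tag{10}$$

except with conditional probability $2\exp(-K_1r\log(er)/K)$.

**All gates.** Restrict the entries of all $D_l$ and $E_l$ to grids of mesh $r^{-1/2}$. The number of choices is at most

$$(K\sqrt r)^{2NL}\le\exp\big(Kr\log(er)\big).$$

Choose $K_1$ large, depending only on $\phi,\sigma,L,\gamma$. The probability that the operator norm bounds hold, but (10) fails for some grid point and some $m<l$, is then at most $e^{-r}$.

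Let $\mathcal E$ be the event that the operator norm bounds and all these instances of (10) hold. Its probability is at least $1-Le^{-r/2}$. Since $|g_l|\le2\|\phi'\|_\infty$, iterating (10) gives

$$\Big|\tau_{L,m}-\prod_{l=m}^Lg_l\Big|\le K\rho_r \tag{11}$$

on the grid. Rounding arbitrary diagonal matrices to the grid changes $T_{L,m}$ and $J^0_{L,m}$ by at most $Kr^{-1/2}$ in operator norm. It changes each $g_l$ by at most the same amount. So (11) holds on $\mathcal E$ for all admissible $D_l$ and $E_l$, including the $D_l$ produced by any input and any weights.

**Trained weights.** Keep these $D_l$ fixed and replace $A_l^0$ by $A_l$, one layer at a time. This gives

$$J_m-J^0_{L,m}=\sum_{l>m}X_l(A_l-A_l^0)Y_l,\qquad \|X_l\|\|Y_l\|\le KR^{L-2},$$

because $\|A_l\|\le KR$ for $l\ge2$. The matrix $Y_lT_m^TX_l$ has rank at most $r$. Therefore

$$\frac1r\big|\operatorname{tr}\big(T_m^TX_l(A_l-A_l^0)Y_l\big)\big|\le\frac Rr\,\|Y_lT_m^TX_l\|_F\le\frac{KR^{L-1}}{\sqrt r}.$$

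Together with (11), this proves Theorem 2.1. $\square$

### A.3 Imbalance of the frames

A smooth rectifier satisfies $\phi'(t)+\phi'(-t)=1$. For a paired frame, this gives $C^TD(z)C=\frac12C'^TC'=\frac12I$. Hence $\delta=0$.

Now let $C$ be uniformly random, with rows $c_j$. We may assume $\gamma\le1/16$, since otherwise the bound $\delta\le1+2\|\phi'\|_\infty$ suffices. Write $C=G(G^TG)^{-1/2}$, where $G$ is standard Gaussian with rows $G_j$.

By (F2), $s_{\min}(G)\ge\sqrt N/2$ except with probability $e^{-r/2}$. The function $(\sum_j|G_j|^4)^{1/4}$ is $1$-Lipschitz, with mean at most $(3Nr^2)^{1/4}$. By (F1), it is at most $3(Nr^2)^{1/4}$ except with probability $e^{-r/2}$. On these events,

$$\sum_j|c_j|^4\le6^4r^2/N. \tag{12}$$

The function $\psi=\phi'-\frac12$ is odd and bounded, and $\sum_j|c_j|^2=r$. Multiplying the rows of $C$ by independent uniform signs $s_j$ preserves its law. The mean gate of the resulting frame satisfies

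$$w(z)-1=\frac2r\sum_js_j|c_j|^2\,\psi\big(\sqrt N\,c_j\cdot z\big).$$

Condition on a frame $C$ satisfying (12). For fixed $z$, Hoeffding's inequality gives

$$\mathbb P\big(|w(z)-1|>t\big)\le2e^{-Nt^2/K_\phi}.$$

Apply Lemma A.1 with $\eta=\sqrt\gamma$, so that $\log|\mathcal Z|\le K_\phi r\log(e/\gamma)$. A union bound gives $|w-1|\le K_\phi\sqrt{\gamma\log(e/\gamma)}$ on $\mathcal Z$, except with probability $e^{-r}$. Passing to all $z$ costs at most $2\sqrt\gamma$. A union bound over the layers proves Proposition 2.2. $\square$

### A.4 Second variation along the channel

We work on $\mathcal E$, at a point satisfying the hypotheses of Theorem 3.1. In both cases the point is $\lambda$-stationary. Let $\chi=\ell'(f(x),y)$ be the error signal.

Since $\ell\ge0$ and $\ell''\le1$, we have $\chi^2\le2\ell(f,y)$. Since $x$ is bounded, the risk may be differentiated twice under the expectation.

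**Lemma A.2.** *We have $\|\chi\|_2\le2$, $\ \mathbb E[\chi f]\le\lambda$ and $|\mathbb E[\chi\Phi_L]|\le3\sqrt\lambda$. In case (i), also $|a|^2\le3/\lambda$.*

*Proof.* The function $F(a)=\mathcal R(f)+\frac\lambda2|a|^2$ is $\lambda$-strongly convex. It satisfies $F(0)\le1$ and $\nabla F=\mathbb E[\chi\Phi_L]+\lambda a$.

In case (ii), $\nabla F=0$ and $a$ minimises $F$, which gives the claims.

In case (i), strong convexity gives $F(a)\le F(0)+|\nabla F|^2/(2\lambda)\le3/2$. Hence $\|\chi\|_2^2\le3$ and $|a|^2\le3/\lambda$. Moreover,

$$\mathbb E[\chi f]=a\cdot\nabla F-\lambda|a|^2\le\lambda|a|-\lambda|a|^2\le\lambda,$$

and $|\mathbb E[\chi\Phi_L]|\le\lambda|a|+\lambda\le3\sqrt\lambda$. $\square$

**Lemma A.3.** *Every function $u$ of the form (6) satisfies*

$$|\mathbb E[\chi u]|\le K\sqrt\Lambda\,R^{2L}S(u)\,\kappa .$$

*Proof.* For $k=L$ this follows from Lemma A.2. Let $k<L$, and write $m=k+1$, $q=v\cdot\Phi_k$ and $S=S(u)$.

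**The test direction.** Draw $\xi\sim\mathcal N(0,I_r/r)$ and set $b=T_m\xi$. For $t>0$, we test the Hessian on the direction which changes

$$A_m\ \text{ by }\ t\,\xi v^T\qquad\text{and}\qquad a\ \text{ by }\ \pm\,b/t. \tag{13}$$

Let dots denote derivatives as $A_m$ alone moves in the direction $\xi v^T$. The first and second derivatives of $f$ along (13) are

$$f'=\pm t^{-1}\,b\cdot\Phi_L+t\,a\cdot\dot\Phi_L,\qquad f''=\pm2\,b\cdot\dot\Phi_L+t^2\,a\cdot\ddot\Phi_L. \tag{14}$$

The second derivative of the risk is $\mathbb E[\ell''(f,y)\,f'^2+\chi f'']$. We average each of its terms over $\xi$.

**The cross term.** Since $\Phi_k$ does not depend on $A_m$, we have $\dot z_m=q\xi$, $\ddot z_m=0$ and $\dot\Phi_L=qJ_m\xi$. Therefore

$$X:=\mathbb E\big[\chi\,\mathbb E_\xi(b\cdot\dot\Phi_L)\big]=\mathbb E\Big[\chi q\,\frac1r\operatorname{tr}(T_m^TJ_m)\Big].$$

By Theorem 2.1 and $\|\chi\|_2\le2$,

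$$|X-\mathbb E[\chi u]|\le KR^{L-1}S\rho_r. \tag{15}$$

**The first derivatives.** We have $|\Phi_l|\le|\phi(0)|+\|\phi'\|_\infty|z_l|$. Since the point is within radius $R$, induction gives $\|\Phi_L\|_2\le KR^L$. Also $\|T_m\|\le K$ and $\|J_m\|\le KR^{L-1}$. Hence

$$\mathbb E_\xi|b|^2\le K,\qquad\mathbb E\,\mathbb E_\xi(b\cdot\Phi_L)^2\le\frac{KR^{2L}}r,\qquad\mathbb E\,\mathbb E_\xi(a\cdot\dot\Phi_L)^2\le\frac{KR^{2L-2}S^2|a|^2}r. \tag{16}$$

**The second derivative of the features.** For $l\ge m$, with entrywise products,

$$\ddot\Phi_l=D_lC_l\ddot z_l+\sqrt N\,\phi''(h_l)\odot(C_l\dot z_l)^{\odot2},$$

and $\ddot z_l=A_l\ddot\Phi_{l-1}$ for $l>m$.

The vector $\dot z_l$ is linear in $\xi$, with covariance at most $KR^{2(l-m)}q^2I/r$. If $c_j$ are the rows of $C_l$, it follows that

$$\mathbb E_\xi(C_l\dot z_l)_j^2\le KR^{2(l-m)}q^2|c_j|^2/r .$$

Every frame has $|c_j|\le1$, and so $\sum_j|c_j|^4\le r$. The $\xi$-mean of the second summand of $\ddot\Phi_l$ therefore has norm at most

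$$K\sqrt N\,\frac{\sqrt r}{r}\,R^{2(l-m)}q^2=K\gamma^{-1/2}R^{2(l-m)}q^2 .$$

The remaining layers act on this summand by a linear map independent of $\xi$, of norm at most $KR^{L-l}$. Summing over $l$ gives $|\mathbb E_\xi\ddot\Phi_L|\le KR^{2L-2}q^2$. By Cauchy–Schwarz,

$$\big|\mathbb E[\chi\,a\cdot\mathbb E_\xi\ddot\Phi_L]\big|\le KR^{2L-2}|a|\,\|\chi\|_2\|q\|_4^2\le KR^{2L-2}S^2|a|. \tag{17}$$

**Use of stationarity.** The quadratic form $\nabla^2\mathcal L+\lambda I$ is non-negative on (13), for every $\xi$ and both signs. The two penalties and the added $\lambda I$ contribute on average at most

$$2\lambda t^{-2}\,\mathbb E_\xi|b|^2+(\Lambda+\lambda)t^2|v|^2 .$$

Combining this with (14), (16), (17) and $\ell''\le1$ gives

$$2|X|\le t^{-2}P_1+t^2P_2\qquad\text{for all }t>0,$$

where

$$P_1=K\Big(\lambda+\frac{R^{2L}}r\Big),\qquad P_2=K\Lambda R^{2L-2}S^2\Big(1+|a|+\frac{|a|^2}r\Big).$$

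Optimising over $t$ yields $|X|\le\sqrt{P_1P_2}$.

In case (i), we have $1/r\le\lambda$ and $|a|^2\le3/\lambda$. Thus $P_1\le KR^{2L}\lambda$ and $P_2\le K\Lambda R^{2L}S^2\lambda^{-1/2}$. Also $\rho_r\le Kr^{-1/4}\le K\lambda^{1/4}$.

In case (ii), $P_1\le KR^{2L}/r$ and $P_2\le K\Lambda R^{2L}S^2$.

In both cases, (15) completes the proof. $\square$

### A.5 Proofs of Theorems 3.1 and 3.2

Convexity of the loss and Lemma A.2 give, for any probe $u$,

$$\mathcal R(f)\le\mathcal R(u)+\mathbb E[\chi f]-\mathbb E[\chi u]\le\mathcal R(u)+\lambda+|\mathbb E[\chi u]|. \tag{18}$$

In both cases $\lambda\le\kappa$. Applying Lemma A.3 to each term of a gated probe proves Theorem 3.1.

For a linear probe $u=\sum_kv_k\cdot\Phi_k$, take all gate weights equal to $I$ and set

$$\tilde u=\sum_{k=0}^L(v_k\cdot\Phi_k)\prod_{l>k}w_l(z_l).$$

This is a gated probe of size $S(u)$. Each product differs from $1$ by at most $\delta_L$, so $\|u-\tilde u\|_2\le\delta_LS(u)$. Hence

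$$|\mathbb E[\chi u]|\le|\mathbb E[\chi\tilde u]|+2\delta_LS(u).$$

Lemma A.3 and (18) now prove Theorem 3.2. $\square$

### A.6 Convergence of gradient descent

We use two published results.

- Let a bounded sequence decrease an analytic function, at each step, by at least a fixed positive multiple of the gradient norm times the step length. Suppose also that it does not move when the value does not change. Then the sequence converges (Absil et al., 2005).
- Let a $C^2$ function have Hessian norm at most $H$ everywhere, and run gradient descent with step less than $1/H$. The starting points that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

Under the hypotheses of Corollary 3.3, $\mathcal L$ is analytic and $\mathcal S=\{\mathcal L\le2\}$ is compact. Multiply $\mathcal L$ by a smooth cutoff equal to $1$ on the unit neighbourhood of $\mathcal S$. Let $H$ bound the Hessian of the product.

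Take a step $s<1/H$ with $s\max_{\mathcal S}|\nabla\mathcal L|<1$. A step from $\mathcal S$ stays in that neighbourhood and lowers $\mathcal L$ by at least $\frac s2|\nabla\mathcal L|^2$. The iterates therefore stay in $\mathcal S$.

By the first result the iterates converge, and the limit is critical. By the second, the limit is $0$-stationary for almost every start. Layerwise learning rates amount to a linear change of coordinates, which affects neither conclusion.

On $\mathcal S$ we have $\Omega\le2$. Hence $\|A-A^0\|_F\le\sqrt2R_0$ and $\nabla^2\Omega\preceq8p^2I$. Since $\mathbb E\,xx^T\preceq I$, we also have $\|A_1x\|_2\le3R_0$. Thus Theorem 3.2 applies in case (i), with $R=3R_0$ and $\Lambda=8p^2$.

By Proposition 2.2, $\gamma_0$ can be chosen so that $2\delta_LB\le\varepsilon/2$. Condition (9), with $K$ large enough, makes the last term of (7) at most $\varepsilon/2$. The two exceptional events have total probability at most $4Le^{-r/2}$. This proves Corollary 3.3. $\square$

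### A.7 Closing the gates when $\gamma>1/2$

**A negative vector in the span of the frame.** Write $C_1=G(G^TG)^{-1/2}$, and let $Y$ be the set of non-negative unit vectors of $\mathbb R^N$. Then $\mathbb E\max_{y\in Y}g\cdot y\le\sqrt{N/2}$.

Set $\mu=\frac12(\sqrt\gamma-\sqrt{1/2})>0$. By (F1), (F2) and (F4), with probability tending to one,

$$\min_{y\in Y}|G^Ty|\ge\mu\sqrt N,\qquad\|G\|\le3\sqrt N,\qquad\|A_l^0\|\le K\quad(l\ge2).$$

A probability vector has Euclidean norm at least $N^{-1/2}$. The minimax theorem therefore gives

$$\max_{|\zeta|\le1}\ \min_j\,(G\zeta)_j=\min_{y\ge0,\ \sum_jy_j=1}|G^Ty|\ge\mu .$$

For $M\ge2$, multiply a maximising $G\zeta$ by $-M/\mu$. The result has the form $\sqrt N\,C_1z^*$, all its entries are at most $-M$, and $|z^*|\le3M/\mu$.

**The stationary point.** Let both columns of $A_1$ equal $z^*$. Take $A_l=A_l^0$ for $l\ge2$, and $a=0$. This point is within radius $KM$ and has risk $1/2$. The two inputs have the same hidden features and opposite error signals, so the gradient vanishes.

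Consider a direction which changes $a$ by $b$ and each $A_l$ by $V_l$. The Hessian form is

$$\mathbb E(b\cdot\Phi_L)^2+\lambda|b|^2+2\,\mathbb E[\chi\,b\cdot\dot\Phi_L].$$

The contributions of $V_2,\dots,V_L$ to $\dot\Phi_L$ agree on the two inputs, so they cancel in the last term. The contribution of $V_1$ is $J_1V_1x$. Hence $\nabla^2\mathcal L\succeq-\|J_1\|I$.

In the first case of Proposition 4.1, $\|J_1\|\le Ke^{-M/2}$. Taking $M=K\log(e/\lambda)$, with $K$ large enough, makes the point $\lambda$-stationary.

In the second case, take $M=2$. Then $\Phi_1$ vanishes on both inputs throughout a neighbourhood of the point. The two outputs coincide there, so the risk is at least $1/2$ and the point is a local minimum. This proves Proposition 4.1.

The gradient and Hessian computations also hold with $z^*=0$, for any frames and any later layers. Since $A_2=0$ forces $J_1=0$, they justify the last paragraph of Section 4. $\square$
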